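# On the Computational Inequivalence of Consistency-Type Models: Everywhere-Accurate Scores, Likelihoods, and Few-Step Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistent denoiser, the solution of the score Fokker–Planck equation, and the consistency function of a diffusion model all describe the same process. We show that their computational costs differ, unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. We construct smooth conditional data distributions whose denoiser, score and log-likelihood are computed by a network of logarithmic depth, with exponentially small error at **every input and every noise level**. Yet no polynomial-size generator of polylogarithmic depth samples them even to constant error, however it is trained. The complexity assumption is necessary. The proof rests on a version of the phase transition for spiked random matrices that holds for every observed matrix.

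## 1. Introduction

Three notions of consistency have been imposed on diffusion models. Consistent Diffusion Models (CDM) ask that the denoiser be a martingale (Daras et al., 2023). FP-Diffusion asks that the score solve a partial differential equation (Lai et al., 2023a). Consistency Models (CM) learn the solution map of the probability flow, and so generate in one step (Song et al., 2023). Lai et al. (2023b) related the three notions and suggested that one framework might deliver sample quality, accurate likelihoods and fast sampling together.

Such a framework needs the equivalence to respect the cost of evaluation. Suppose that a shallow network has achieved all that CDM and FP-Diffusion aim for: at every input, it agrees with an exact solution of their equations to its full numerical precision. Must a shallow generator then exist?

We prove that the answer is no, unless all polynomial-time computation can be parallelized. The obstruction concerns the distribution itself, so it applies to consistency distillation, adversarial distillation and parallel samplers alike.

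The difficulty lies in the words "every input". Existing lower bounds for diffusion sampling let the score estimate be wrong away from the data. That is the region which consistency regularization is meant to repair. We show that repairing it does not remove the need for sequential generation.

## 2. Background

We use the variance exploding process (Song et al., 2021), with marginals $q_t=q_{\rm data}*\mathcal N(0,tI)$ on $\mathbb R^D$ for $t\ge0$. The score and the denoiser are $\mathbf s=\nabla\log q_t$ and $\mathbf h=x+t\mathbf s$. The reverse SDE and the probability flow (PF) ODE are
$$dx=-\mathbf s\,dt+d\bar w_t,\qquad \dot x=-\tfrac12\mathbf s .$$

For a finite positive measure $\mu$, put
$$\Lambda_\mu(\theta,\tau)=\int e^{\langle\theta,X\rangle-\tau|X|^2/2}\,\mu(dX).$$
This is linear in $\mu$ and factorizes over product measures. If $\mu$ is a probability measure, $\Lambda_\mu$ is the density of $\tau X+\mathcal N(0,\tau I)$ relative to $\mathcal N(0,\tau I)$.

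Our data have the form $q_{\rm data}=\nu*\mathcal N(0,I/4)$. Write $\tau=(t+1/4)^{-1}\in(0,4]$, $\theta=\tau x$ and $\phi=\log\Lambda_\nu$. Then
$$\log q_t(x)=\phi(\theta,\tau)-\frac{\tau|x|^2}2+\frac D2\log\frac\tau{2\pi},\qquad \mathbf s=\tau(\nabla_\theta\phi-x).\tag{1}$$

A *network* is a Boolean circuit of NOT gates and majority gates of unbounded fan-in. Its size is its number of wires. Networks are non-uniform, so training time is unrestricted.

Sums and products of polynomially many binary numbers have networks of polynomial size and constant depth. So do comparisons, and quotients and logarithms to polynomially many bits (Reif and Tate, 1992; Hesse et al., 2002). In particular, a finite-precision ReLU layer has constant depth. The class $\mathsf{NC}/\mathrm{poly}$ consists of the languages decided by networks of polynomial size and polylogarithmic depth. It is a standard conjecture that $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$.

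## 3. Consistency-type models and their cost

The data law $q^c_{\rm data}$ may depend on a binary prompt $c$, which all models receive as input.

### 3.1. CDM and FP-Diffusion

CDM asks that $\mathbf h$ be a martingale along the reverse SDE, with $\mathbf h(x,0)=x$. FP-Diffusion asks that
$$\partial_t\mathbf s=\tfrac12\nabla\big(\operatorname{div}\mathbf s+|\mathbf s|^2\big).$$
The true denoiser and score of our data satisfy both conditions exactly. We require the network to reproduce these exact solutions everywhere. A *$K$-bit number* is a multiple of $2^{-K}$ of absolute value at most $2^K$.

**Definition 3.1 (Everywhere-accurate model).** A network is a *$K$-bit everywhere-accurate model* of $(q^c_{\rm data})$ if the following holds for every prompt $c$, every $x$ with $K$-bit coordinates and every $K$-bit time $t\ge0$. It returns $\mathbf h^c(x,t)$, $\mathbf s^c(x,t)$ and $\log q_t^c(x)$, each with Euclidean error at most $2^{-K}$.

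### 3.2. CM and other generators

CM approximates the map $\mathbf f(\cdot,T)$ that follows the PF ODE from time $T$ to time $0$. Our lower bound covers a larger class.

**Definition 3.2 (Generator).** A *generator* is a network that reads $c$ and finitely many bits of a standard Gaussian vector, and returns a point of $\mathbb R^D$. If $G^c$ is its output law, its *error* is
$$\max_c\ \mathrm{TV}\big(G^c*\mathcal N(0,I/4),\ q^c_{1/4}\big).$$

For each prompt, this distance is at most the total variation distance between $G^c$ and $q^c_{\rm data}$. It is also at most their $W_1$ distance, because
$$\mathrm{TV}(\mathcal N(x,\sigma^2I),\mathcal N(x',\sigma^2I))\le \frac{|x-x'|}{\sigma\sqrt{2\pi}}.\tag{2}$$
A sampler with $k$ rounds, each of depth $d$, is a generator of depth $kd$.

### 3.3. Earlier limits on fast sampling

Table 1 lists the closest results.

**Table 1. Results on the sequential cost of diffusion sampling.**

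| Work | Access to the score | Accuracy | Conclusion |
|---|---|---|---|
| Liu (2025) | Constant-depth network | Exact | Constant depth suffices for token prediction in fixed dimension |
| Xun and Price (2026) | Oracle | $L^p$ | $\widetilde\Omega(\sqrt D)$ queries |
| Kou and Wang (2026) | Oracle | $L^2$ | $\widetilde\Omega(D^{1/3})$ parallel rounds |
| This paper | Logarithmic-depth network | Everywhere | No shallow generator unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ |

The query bound of Xun and Price is tight up to logarithms (Chen et al., 2026; Wang and Zhang, 2026). Oracle bounds do not constrain a student trained with full knowledge of the distribution, and Xun and Price name distilled generators as an open direction. Kou and Wang ask whether sequential lower bounds survive pointwise error guarantees. Our result addresses both questions in the circuit setting.

Liu (2025) and Liu et al. (2025) argue that accurate diffusion models cannot perform inherently serial computation. Theorem 4.1 shows that they can, once the dimension grows and the depth is logarithmic. Jiang et al. (2025) study the circuit power of discrete diffusion language models. Gao et al. (2026) identify regimes where distillation is unstable, without deriving an approximation lower bound.

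We borrow three ideas. Exposing information one block at a time goes back to Karp et al. (1988), and is used by Anari et al. (2024) and Kou and Wang (2026). Our blocks use the phase transition of spiked matrices (Baik et al., 2005; Péché, 2006). We amplify hiding by parities, as in Sahai and Vadhan (2003).

## 4. Separation of consistency-type models

### 4.1. Everywhere-accurate diffusion and autoregression

An *autoregressive model* with $n$ tokens is a law $\pi(y\mid c)=\prod_{i\le n}\pi_i(y_i\mid c,y_{<i})$ on $\{0,1\}^n$. It has size $S$ and depth $d$ if each $\pi_i$ is computed exactly, as a binary fraction, by a network of that size and depth.

**Theorem 4.1 (Simulation of autoregression).** Let $\pi$ be such a model and let $K\ge1$ be an integer. There are a dimension $D=O(n^{10}(n+K)^5)$ and laws $q^c_{\rm data}=\nu^c*\mathcal N(0,I/4)$, with second moments at most $2D$, that have the following properties.

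(i) They have a $K$-bit everywhere-accurate model of size $\mathrm{poly}(S,n,K)$ and depth $d+O(\log(2nK))$.

(ii) A network of size $\mathrm{poly}(n,K)$ and depth $O(\log(2nK))$ maps a sample of $q^c_{1/4}$ to a string whose law is within $2^{-K}$ of $\pi(\cdot\mid c)$ in total variation.

Each token is stored in its own block of coordinates, and the blocks become readable one after another as the noise decreases. The model reads past tokens from its input and ignores future ones. An arbitrary input may violate this schedule. We therefore add mixture components of tiny mass, which are easy to evaluate and dominate the density wherever the schedule is violated.

*Proof.* Let $p=C_0(n+K)$, where $C_0$ is a large even constant. Set
$$\eta=2^{-K-n-2},\qquad \varepsilon=\frac{2^{-p}\eta}{3n4^n},\qquad \tau_i=1+\frac in .$$

**Step 1: the data.** For each $i\le n$, Proposition A.1 provides probability measures $\nu^i_0,\nu^i_1,\nu^i_*$ on a block of coordinates. Let $\theta_i$ be the corresponding block of $\theta$, and write $\Lambda_i(y)=\Lambda_{\nu^i_y}(\theta_i,\tau)$ for $y\in\{0,1,*\}$. For every $\theta_i$,
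$$\max\{\Lambda_i(0),\Lambda_i(1)\}\le4\Lambda_i(*),\tag{3}$$
$$|\Lambda_i(0)-\Lambda_i(1)|\le\varepsilon\Lambda_i(*)\qquad(0<\tau\le\tau_{i-1}),\tag{4}$$
$$\min\{\Lambda_i(0),\Lambda_i(1)\}\le\varepsilon\Lambda_i(*)\qquad(\tau_i\le\tau\le4).\tag{5}$$

For $0\le j\le n$, define
$$\rho_j=\mathbb E_{y\sim\pi(\cdot\mid c)}\Big[\bigotimes_{i\le j}\nu^i_{y_i}\otimes\bigotimes_{i>j}\nu^i_*\Big],\qquad \nu^c=\sum_{j=0}^n\omega_j\rho_j+\eta\,\mathcal N(0,I).$$
Here $\omega_j=\eta$ for $j<n$, and $\omega_n=1-(n+1)\eta\ge\eta$. Since $\log(n/\varepsilon)=O(n+K)$, Proposition A.1 gives the stated dimension. Each $\rho_j$ is supported in the ball of radius $\sqrt D$, which gives the moment bound.

Suppressing $c$, we have $Z:=\Lambda_\nu=\sum_j\omega_jZ_j+\eta Z_G$, where
$$Z_j=\sum_{y\in\{0,1\}^j}\pi(y)\prod_{i\le j}\Lambda_i(y_i)\prod_{i>j}\Lambda_i(*),\qquad Z_G=(1+\tau)^{-D/2}e^{|\theta|^2/(2+2\tau)} .$$
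In particular, $Z_j\le Z/\eta$ for every $j$.

**Step 2: distant inputs.** We have $Z_j\le e^{\sqrt D|\theta|}$ and $Z_G\ge5^{-D/2}e^{|\theta|^2/10}$. Let $B=\lceil C\sqrt{D+p}\rceil$ with $C$ a large constant. For $|\theta|>B$, it follows that
$$\eta Z_G\le Z\le(1+2^{-p})\eta Z_G.$$
Thus $\log Z$ can be computed there in constant depth with error $O(2^{-p})$.

**Step 3: removing the sum over strings.** Suppose now that $|\theta|\le B$. By Proposition A.1, we can compute all $\Lambda_i(y)$ in parallel, in depth $O(\log(2nK))$, with relative error $2^{-p}/n$.

Let $r$ be the number of indices $i\in\{1,\dots,n\}$ with $\tau_i\le\tau$. For $i\le r$, let $\hat y_i\in\{0,1\}$ have the larger computed value. By (5),
$$\Lambda_i(1-\hat y_i)\le2\varepsilon\Lambda_i(*).\tag{6}$$

Form $\hat Z_j$ from $Z_j$ by two changes:

1. Delete each string that disagrees with $\hat y$ at an index $i\le\min(j,r)$.
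2. Replace $\Lambda_i(y_i)$ by $\Lambda_i(0)$ for $r+2\le i\le j$.

Consider the deleted strings whose first disagreement is at $i$. Their probabilities sum to at most $\pi(\hat y_{<i})$. By (3) and (6), their contribution to $Z_j$ is at most
$$2\varepsilon4^n\,\pi(\hat y_{<i})\prod_{l<i}\Lambda_l(\hat y_l)\prod_{l\ge i}\Lambda_l(*)\le2\varepsilon4^nZ_{i-1}.$$

The second change matters only if $j\ge r+2$. Every affected index has $\tau<\tau_{i-1}$, so telescoping with (3) and (4) gives
$$\Big|\prod_{i=r+2}^j\Lambda_i(y_i)-\prod_{i=r+2}^j\Lambda_i(0)\Big|\le n\varepsilon4^n\prod_{i=r+2}^j\Lambda_i(*).$$
This change therefore alters the sum by at most $n\varepsilon4^nZ_{r+1}$. Together,
$$|Z_j-\hat Z_j|\le3n\varepsilon4^nZ/\eta=2^{-p}Z.$$
Hence $\hat Z=\sum_j\omega_j\hat Z_j+\eta Z_G$ satisfies $|\hat Z-Z|\le2^{-p}Z$.

In $\hat Z_j$, tokens up to $r$ are fixed and tokens beyond $r+1$ sum out. At most two products remain, one for each value of $y_{r+1}$. All arguments of their factors $\pi_i$ are known, so these factors can be evaluated simultaneously in depth $d$. All terms are nonnegative, so relative errors remain $O(2^{-p})$. The factor $Z_G$ is computed from the exponential series, as its exponent is polynomially bounded.

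We have now computed $\phi=\log Z$ with error $O(2^{-p})$, in depth $d+O(\log(2nK))$, for all inputs of polynomial bit length.

**Step 4: the score and denoiser.** The Hessian of $\phi$ is the covariance of the tilted measure. Its norm is at most the second moment of that measure, which is at most $D+|\theta|^2$. Within unit distance of any $\theta=\tau x$ with $K$-bit $x$, this is $O(D4^K)$.

Finite differences with step $2^{-p/2}$, evaluated in parallel, give $\nabla\phi$ with Euclidean error $O(D^{3/2}4^K2^{-p/2})$. As $D$ is polynomial in $p$, this is at most $2^{-K-3}$ for large $C_0$. Equation (1), with $\tau\le4$ and $t\tau\le1$, proves (i).

**Step 5: reading the tokens.** At $t=1/4$ we have $\tau=2$, so $r=n$. Round $\theta=2x$ with Euclidean error at most $1/(4\sqrt D)$ and compute $\hat y$. If the rounded vector has norm above $B$, return any string.

Each $\log\Lambda_i(y)$ is $\sqrt D$-Lipschitz. Thus (6) holds at the unrounded point with $4\varepsilon$ in place of $2\varepsilon$. The functions $\Lambda_i(y)$ are probability densities relative to a common Gaussian. Integrating over the event $\hat y_i\ne y_i$ shows that block $i$ of $\rho_n$ is misread with probability at most $4\varepsilon$, apart from the norm exception.

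Under $\rho_n$, Gaussian concentration bounds the probability of that exception by $2^{-p}$. The total error is at most $4n\varepsilon+2^{-p}+(n+1)\eta\le2^{-K}$. This proves (ii). ∎

### 4.2. CDM and FP-Diffusion versus CM

Consider families indexed by the prompt length $|c|$, with polynomially bounded dimension and second moment. Call a family of networks *shallow* if it has polynomial size and polylogarithmic depth. Fix any polynomial precision $K\ge|c|$.

**Theorem 4.2 (Distillation is equivalent to parallelizing $\mathsf P$).** The following statements are equivalent.

(a) Every family with a shallow $K$-bit everywhere-accurate model has a shallow generator of error at most $1/3$.

(b) $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.

More precisely, each language in $\mathsf P$ has an associated family with an everywhere-accurate model of polynomial size and depth $O(\log|c|)$. Any polynomial-size generator for that family, of depth $d'$ and error at most $1/3$, yields a polynomial-size network of depth $d'+O(\log|c|)$ that decides the language.

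*Proof.* Take polynomial-size circuits of fan-in two for the language. Let the tokens be the gate values on input $c$, in topological order, with the output last. This is a deterministic autoregressive model of constant depth. Apply Theorem 4.1.

Given a generator, add $\mathcal N(0,I/4)$ to its output and apply the network of part (ii). For $K\ge4$, the last token is correct with probability at least $2/3-2^{-K}>0.6$. The majority of $O(|c|)$ independent runs fails with probability below $2^{-|c|}$. Some choice of the noise therefore works for all prompts, and we fix it (Adleman, 1978). This proves the last assertion, and hence that (a) implies (b).

Assume (b). Circuit evaluation is in $\mathsf P$, so every polynomial-size network has a shallow equivalent. It suffices to construct a generator of polynomial size.

We use the following consequence of Chen, Lee and Lu (2023). For data with polynomially bounded second moment and inverse-polynomial $\delta$, the discretized reverse SDE samples $q_\delta$ within total variation $1/10$ in polynomially many steps. This holds on any sufficiently fine grid, provided the $L^2$ score errors are below a suitable inverse polynomial. Their variance preserving process is a rescaling of ours.

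Our model meets this condition on a grid of $K$-bit times. Indeed, Gaussian weighting decreases with $|X-x|$, so
$$\mathbb E[|X-x|^2\mid x_t=x]\le\mathbb E|X-x|^2.$$
It follows that $\|\nabla\mathbf s(x,t)\|\le t^{-1}+t^{-2}\mathbb E|X-x|^2$. Rounding $x$ thus adds exponentially small $L^2$ error for $t\ge\delta$. Returning zero outside the $K$-bit range also adds exponentially small error, by Chebyshev's inequality and $\mathbb E|\mathbf s|^4\le3D^2/t^2$.

Each iterate contains fresh Gaussian noise, so it is rarely very close to a rounding boundary. Polynomially many bits of arithmetic therefore reproduce all queries with high probability. Finally, $\mathrm{TV}(q_{\delta+1/4},q_{1/4})=O(\delta\sqrt D)$. Taking $\delta$ small gives the generator. ∎

The theorem applies to CM as follows. Take $T=100D$, and suppose that a network approximates $\mathbf f(\cdot,T)$ with mean Euclidean error at most $1/10$ under each $q_T^c$. By (2), $q_T^c$ is within $1/10$ of $\mathcal N(0,TI)$. The network is then a generator of error at most $1/5$. For a $\mathsf P$-complete language, it cannot be shallow unless (b) holds.

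There is also a version without prompts. The coin tosses and gate values of any randomized circuit form an autoregressive model. By Theorem 4.1, shallow generators for all the resulting data laws would give shallow approximate samplers for every efficiently samplable distribution.

## 5. Conclusion

Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, consistency and accurate likelihoods do not guarantee fast generation, even when they hold at every input to exponential accuracy. A framework that delivers all three must use further structure in the data.

The result is a worst-case statement, and we have not optimized the dimension. The precision $K$ is arbitrary, but the dimension grows with it. We leave open whether a single hard family, with constant smoothing, can have shallow scores at all precisions.

## A. Auxiliary lemmas and propositions

Theorem 4.1 uses the following encoding of one bit. The bit passes from hidden to readable within a window of width $1/n$, and a third measure dominates all exceptions.

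**Proposition A.1 (Pointwise transition).** Let $0<\varepsilon<1/2$, and let $1\le\tau^-<\tau^+\le2$ with $\tau^+-\tau^-=1/n$. There are probability measures $\nu_0,\nu_1,\nu_*$ on the ball of radius $\sqrt{D_0}$ in dimension $D_0=O(n^9\log^5(n/\varepsilon))$ such that, for every $\theta$:

(i) $\max\{\Lambda_{\nu_0},\Lambda_{\nu_1}\}\le4\Lambda_{\nu_*}$ for all $\tau>0$.

(ii) $|\Lambda_{\nu_0}-\Lambda_{\nu_1}|\le\varepsilon\Lambda_{\nu_*}$ for $0<\tau\le\tau^-$.

(iii) $\min\{\Lambda_{\nu_0},\Lambda_{\nu_1}\}\le\varepsilon\Lambda_{\nu_*}$ for $\tau^+\le\tau\le4$.

Moreover, on rational inputs with $|\theta|\le B$ and $0<\tau\le4$, a network computes the three functions with relative error $2^{-p}$. Its size is polynomial, and its depth logarithmic, in $D_0+B+p$ plus the input length.

The measures are built from $N\times N$ Hermitian matrices, with inner product $\operatorname{tr}(XY)$. The map $\theta\mapsto Y=\frac12(\theta+\theta^\top)+\frac{\mathrm i}2(\theta-\theta^\top)$ identifies $\mathbb R^{N\times N}$ isometrically with this space. Put $M=N-1$.

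Let $\mu_{a,b}$ be the law of $a\,vv^*+b\,\tilde v\tilde v^*$, where $(v,\tilde v)$ is a uniformly random orthonormal pair in $\mathbb C^N$. For fixed $Y$ and $\tau$, write
$$\mathcal I(a,b)=\mathbb E_{\mu_{a,b}}e^{\operatorname{tr}(XY)},\qquad L(a,b)=e^{-\tau(a^2+b^2)/2}\mathcal I(a,b),\qquad \ell(a)=L(a,0).$$
Thus $L(a,b)=\Lambda_{\mu_{a,b}}(Y,\tau)$. The function $\mathcal I$ is symmetric and is a positive mixture of exponentials of linear functions. In particular, it is log-convex.

**Lemma A.2.** For every Hermitian $Y$ and all $a,b>0$:

(i) $L(a,b)\le\ell(a)\ell(b)$.

(ii) $\dfrac M{a^2}L(a,a)=\Big(\dfrac M{a^2}-\tau\Big)\ell(a)^2-\ell(a)\ell''(a)+\ell'(a)^2$.

(iii) The function $(a-b)(ab)^{M-1}\mathcal I(a,b)$ is log-concave on $\{a>b>0\}$.

The sign of $M/a^2-\tau$ marks the usual transition for a spike of size $a$. We use (ii) when this sign is positive and (iii) when it is negative. This yields a weak form of Proposition A.1.

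**Lemma A.3.** Let $\tau^\pm$ be as above and let $0<\varepsilon_0<1/2$. For some $N=O(n^4\log^2(n/\varepsilon_0))$, there are mixtures $\alpha_0,\alpha_1,\beta$ of the laws $\mu_{a,b}$, with $a^2+b^2\le N^2$, such that for every $Y$,
$$\Lambda_{\alpha_0}\le16n\Lambda_{\alpha_1}+\varepsilon_0\Lambda_\beta\qquad(0<\tau\le\tau^-),\tag{7}$$
$$\min\{\Lambda_{\alpha_0},\Lambda_{\alpha_1}\}\le\varepsilon_0\Lambda_\beta\qquad(\tau^+\le\tau\le4).\tag{8}$$

Finally, these mixtures can be evaluated in parallel.

**Lemma A.4.** Let $\alpha$ be a mixture of the laws $\mu_{a,b}$ with $a^2+b^2\le N^2$. On rational inputs with $|Y|\le B$ and $0<\tau\le4$, a network computes $\Lambda_\alpha$ with additive error $2^{-p}$. Its size is polynomial, and its depth logarithmic, in $N+B+p$ plus the input length.

## B. Proofs

### B.1. Proof of Proposition A.1

Put $k=\lceil32n\log(8/\varepsilon)\rceil$ and apply Lemma A.3 with $\varepsilon_0=\varepsilon/(4k)$. For $y\in\{0,1\}$, let $\nu_y$ be the average of $\alpha_{e_1}\otimes\dots\otimes\alpha_{e_k}$ over all strings $e$ of parity $y$. The dimension is $D_0=kN^2$.

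On the $i$-th matrix, write
$$P_i=\tfrac12(\Lambda_{\alpha_0}+\Lambda_{\alpha_1}),\qquad Q_i=\tfrac12(\Lambda_{\alpha_0}-\Lambda_{\alpha_1}).$$
Then
$$\Lambda_{\nu_y}=\prod_iP_i+(-1)^y\prod_iQ_i.\tag{9}$$

Suppose that $\tau\le\tau^-$. By (7), both $\Lambda_{\alpha_0}$ and $\Lambda_{\alpha_1}$ are at least $(\Lambda_{\alpha_0}-\varepsilon_0\Lambda_\beta)/(16n)$. Therefore
$$|Q_i|=P_i-\min\{\Lambda_{\alpha_0},\Lambda_{\alpha_1}\}\le\Lambda_\sigma,\qquad \sigma=\Big(\frac12-\frac1{16n}\Big)\alpha_0+\frac12\alpha_1+\frac{\varepsilon_0}{16n}\beta .$$
The measure $\sigma$ is positive and has mass at most $1-1/(32n)$. Let $J$ be $\sigma^{\otimes k}$ normalized to mass one. By (9),
$$|\Lambda_{\nu_0}-\Lambda_{\nu_1}|\le2e^{-k/(32n)}\Lambda_J\le\tfrac\varepsilon4\Lambda_J .$$

Suppose that $\tau^+\le\tau\le4$. On each matrix, choose the label with the larger likelihood. Every string of the opposite parity disagrees with these labels somewhere. Summing over the position of a disagreement and using (8),
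$$\min\{\Lambda_{\nu_0},\Lambda_{\nu_1}\}\le\varepsilon_0\sum_i\Lambda_\beta(Y_i,\tau)\prod_{l\ne i}P_l=\tfrac\varepsilon4\Lambda_{J'} .$$
Here $J'$ uses $\beta$ in one uniformly chosen position and $(\alpha_0+\alpha_1)/2$ in all others. The measure $\nu_*=(\nu_0+\nu_1+J+J')/4$ now satisfies (i)–(iii).

By (9) and the definitions of $J$ and $J'$, each of the three likelihoods is a sum of polynomially many products of linear combinations of the functions in Lemma A.4. Each factor has absolute value at most $e^{BN}$. Each likelihood is at least $e^{-B\sqrt{D_0}-2D_0}$. Polynomially many bits of additive precision therefore give the required relative precision. ∎

### B.2. Proof of Lemma A.2

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $Y$. By continuity we may take them distinct. Let $\chi$ be the characteristic polynomial, and define
$$u_1(a)=e^{\lambda_1a},\qquad u_j(a)=\int_0^ae^{\lambda_j(a-a')}u_{j-1}(a')\,da',\qquad u=u_N .$$
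For a uniform unit vector $v$, the vector $(|v_i|^2)_i$ is uniform on the simplex. Also, the Laplace transform of $u$ is $1/\chi$. These two facts give
$$u(a)=\frac{a^M}{M!}\,\mathcal I(a,0)=\sum_i\frac{e^{a\lambda_i}}{\chi'(\lambda_i)}.\tag{10}$$

Put $G_j(a,b)=u_j(a)u_j'(b)-u_j'(a)u_j(b)$. We claim that
$$\mathcal I(a,b)=M!\,(M-1)!\,\frac{G_N(a,b)}{(a-b)(ab)^{M-1}}.\tag{11}$$
The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, for a Haar unitary $U$,
$$\mathbb E\,e^{\operatorname{tr}(U\operatorname{diag}(a_i)U^*Y)}=C_N\frac{\det[e^{a_i\lambda_j}]}{\prod_{i<j}(a_i-a_j)(\lambda_i-\lambda_j)},$$
where $C_N$ depends only on $N$. Take $(a_1,a_2)=(a,b)$, let the other $a_i$ tend to zero, and expand along the first two rows. The complementary minors are Vandermonde determinants. We obtain a constant multiple of
$$\frac1{(a-b)(ab)^{M-1}}\sum_{i,j}\frac{(\lambda_j-\lambda_i)e^{a\lambda_i+b\lambda_j}}{\chi'(\lambda_i)\chi'(\lambda_j)} .$$
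The sum is $G_N(a,b)$ by (10). Letting $Y\to0$ identifies the constant and proves (11).

Set $z=u'/u$. Equations (10) and (11) give
$$L(a,b)=\ell(a)\ell(b)\,\frac{ab}M\cdot\frac{z(b)-z(a)}{a-b},\tag{12}$$
and
$$-z'(a)=\frac M{a^2}-\big(\log\mathcal I(a,0)\big)''=\frac M{a^2}-\tau-(\log\ell)''(a).$$
Log-convexity of $\mathcal I$ gives $-z'(a)\le M/a^2$. Integrating this in (12) proves (i). Letting $b\to a$ in (12) proves (ii).

For (iii) we use the classical interlacing, or Gelfand–Tsetlin, recursion. Direct calculation gives
$$G_2(a,b)=\int_b^ae^{\lambda_1a'+\lambda_2(a+b-a')}\,da'.$$
For $j\ge3$,
$$G_j(a,b)=\int_b^a\!\!\int_0^be^{\lambda_j(a+b-a'-b')}G_{j-1}(a',b')\,db'\,da'.$$
To verify this, shift all eigenvalues so that $\lambda_j=0$. Both sides change by the same factor. Now $u_{j-1}=u_j'$ and $u_j(0)=u_j'(0)=0$, so the right side is
$$(u_j(a)-u_j(b))u_j'(b)-(u_j'(a)-u_j'(b))u_j(b)=G_j(a,b).$$

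Marginals of log-concave functions are log-concave (Prékopa, 1973). The constraints in both integrals define convex sets jointly in all variables. By induction, $G_N$ is log-concave on $\{a>b>0\}$, and (11) proves (iii). ∎

### B.3. Proof of Lemma A.3

Let $m\ge2$ be an integer, to be chosen at the end. Set
$$\kappa=\frac1{4n},\quad w=8mn,\quad M=(240wn)^2,\quad \bar\tau=\frac{\tau^-+\tau^+}2,\quad A=\big\lfloor\sqrt{M/\bar\tau}\big\rfloor,$$
and let $E=[A-2w,A+6w]$. Each $a\in E$ differs from $\sqrt{M/\bar\tau}$ by a relative amount at most $10w/\sqrt M$. Hence $|M/a^2-\bar\tau|\le60w/\sqrt M=\kappa$, and so
$$\tau^-+\kappa\le M/a^2\le\tau^+-\kappa\qquad(a\in E).\tag{13}$$

Let $r\in[-1,1]$ have density $W(r)=c_m(1-r^2)^m$. Since $1-r^2\ge1-|r|$, we have $c_m\le(m+1)/2\le m$. With $a=A+wr$, define
$$\alpha_0=\mathbb E\,\mu_{a+4w,\,a},\qquad \alpha_1=\tfrac12\mathbb E\,\mu_{a,a}+\tfrac12\mathbb E\,\mu_{a+4w,\,a+4w}.$$
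Thus the bit records whether the two spikes are unequal or equal.

**Below the transition.** Let $\tau\le\tau^-$. By Lemma A.2(ii), (13) and $M/a^2\le2$,
$$2L(a,a)\ge\kappa\,\ell(a)^2-\tfrac12(\ell^2)''(a)\qquad(a\in E).\tag{14}$$
Considering the cases $1-r^2\ge1/2$ and $1-r^2<1/2$ separately,
$$W''\le4m^2c_m(1-r^2)^{m-2}\le16m^2(W+m2^{-m}).$$

Fix $A'\in\{A,A+4w\}$ and put $a=A'+wr$. Multiply (14) by $W$ and integrate by parts twice. The boundary terms vanish, and $8m^2/w^2\le\kappa/2$. Thus
$$2\int WL(a,a)\,dr\ge\int\Big(\kappa W-\frac{W''}{2w^2}\Big)\ell^2\,dr\ge\frac\kappa2\int W\ell^2\,dr-\frac\kappa2\,m2^{-m}\int_{-1}^1\ell^2\,dr .$$
Rearranging,
$$\int W\ell^2\,dr\le16n\int WL(a,a)\,dr+m2^{-m}\int_{-1}^1\ell^2\,dr.\tag{15}$$

We next dominate $\ell^2$ by a likelihood. This is a pointwise use of the second moment calculation for spiked matrices (see Perry et al., 2018). Let $v,v'$ be independent uniform unit vectors. Their overlap $\xi=|\langle v,v'\rangle|$ has density $2M\xi(1-\xi^2)^{M-1}$ on $[0,1]$. Given $\xi$, the matrix $a(vv^*+v'v'^*)$ has law $\mu_{a(1+\xi),a(1-\xi)}$. Since $\tau a^2\le M$,
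$$\begin{aligned}\ell(a)^2&=\int_0^12M\xi(1-\xi^2)^{M-1}e^{\tau a^2\xi^2}L(a+a\xi,a-a\xi)\,d\xi\\&\le6M\int_0^1L(a+a\xi,a-a\xi)\,d\xi .\end{aligned}\tag{16}$$

Let $\beta'$ be the mixture of $\mu_{a+a\xi,a-a\xi}$ in which $A'$, $r$ and $\xi$ are independent and uniform on their ranges. By Lemma A.2(i),
$$L(a+4w,a)\le\tfrac12\ell(a)^2+\tfrac12\ell(a+4w)^2 .$$
Averaging (15) over the two values of $A'$ and applying (16) gives
$$\Lambda_{\alpha_0}\le16n\Lambda_{\alpha_1}+12Mm2^{-m}\Lambda_{\beta'}.\tag{17}$$

**Above the transition.** Let $\tau^+\le\tau\le4$ and put $\Phi(a,b)=(a-b)L(a,b)$. By Lemma A.2(iii), $\log\Phi$ is a concave function plus
$$-(M-1)\log(ab)-\tau(a^2+b^2)/2 .$$
By (13), it is $\kappa$-strongly concave on $E^2\cap\{a>b\}$.

Take a pair $P=(a+4w,a)$ used by $\alpha_0$ and a pair $P'=(a',a')$ used by $\alpha_1$. Put $P''=(a'+1,a'-1)$. Symmetry and convexity of $\mathcal I$ give $\mathcal I(P')\le\mathcal I(P'')$, so $L(P')\le e^4L(P'')$.

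Let $Q=(P+P'')/2$. The gaps between the two coordinates of $P$, $P''$ and $Q$ are $4w$, $2$ and $2w+1$. Also $|P-P''|^2\ge(4w-2)^2/2\ge4w^2$. Strong concavity gives $\Phi(P)\Phi(P'')\le e^{-\kappa w^2}\Phi(Q)^2$. Therefore
$$L(P)L(P')\le e^4\frac{(2w+1)^2}{8w}e^{-\kappa w^2}L(Q)^2\le e^4w\,e^{-16m^2}L(Q)^2.\tag{18}$$

Let $\beta''$ be the mixture of $\mu_{a,b}$ with $(a,b)$ uniform on $E^2$. The function $\zeta\mapsto e^{\tau|\zeta|^2/2}L(Q+\zeta)$ is a positive mixture of exponentials of linear functions, so it is convex. We also have $Q+[-1,1]^2\subset E^2$. Jensen's inequality gives
$$L(Q)\le\frac{e^4}4\int_{[-1,1]^2}L(Q+\zeta)\,d\zeta\le16e^4w^2\Lambda_{\beta''}.$$
Insert this in (18), average over $P$ and $P'$, and take square roots:
$$\min\{\Lambda_{\alpha_0},\Lambda_{\alpha_1}\}\le16e^6w^{5/2}e^{-8m^2}\Lambda_{\beta''}.\tag{19}$$

**Choice of parameters.** Take $m=\lceil C\log(n/\varepsilon_0)\rceil$ with $C$ a large constant. The coefficients of $\Lambda_{\beta'}$ in (17) and of $\Lambda_{\beta''}$ in (19) are then at most $\varepsilon_0/2$. So (7) and (8) hold with $\beta=(\beta'+\beta'')/2$.

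Finally, $N=O(m^2n^4)$. By (13), $a^2\le M$ on $E$, so every pair of spikes used has squared norm at most $4M\le N^2$. ∎

### B.4. Proof of Lemma A.4

Define $H_j=H_j(Y)$ by the formal power series
$$\sum_{j\ge0}H_j\zeta^j=\det(I-\zeta Y)^{-1}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}Y^j}j\zeta^j\Big).\tag{20}$$
Expanding the Laplace transform $1/\chi$ gives $u(a)=\sum_jH_ja^{j+M}/(j+M)!$. By (11),
$$\mathcal I(a,b)=\sum_{j,l\ge0}\frac{M!\,(M-1)!\,H_jH_l}{(j+M)!\,(l+M-1)!}\cdot\frac{a^{j+1}b^l-a^lb^{j+1}}{a-b}.$$
The last fraction is a polynomial, homogeneous of degree $j+l$.

The part of $\mathcal I$ of total degree $j$ equals $\mathbb E(\operatorname{tr}XY)^j/j!$, so its absolute value is at most $(BN)^j/j!$. The exponent $\tau(a^2+b^2)/2$ is at most $2N^2$. Truncating both $\mathcal I$ and the Gaussian factor at degree $R=O(BN+N^2+p)$ therefore approximates $L(a,b)$ uniformly within $2^{-p-1}$.

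Averaging the truncation over the mixing law replaces each monomial in $(a,b)$ by a fixed moment. We store these moments to polynomially many bits.

It remains to compute $H_0,\dots,H_R$. The matrix powers in (20) take $O(\log R)$ rounds of matrix multiplication. The truncated exponential takes $O(\log R)$ rounds of polynomial multiplication. After clearing denominators, all numbers have polynomially many bits, so each round has constant depth and polynomial size. ∎
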